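# Emulating the Darcy Operator by Heat Layers in Finite Precision: A Sharp Threshold at Hölder Exponent One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy survives when the solution operator of $-\operatorname{div}(a\nabla u)=f$ is emulated by heat layers and pointwise products and every gate commits a relative error $\eta$. The known construction keeps about a third of the working digits, for coefficients with two derivatives. For coefficients in $C^s$, $0<s<1$, we construct on every closed manifold networks with $O(\log^3(1/\eta))$ gates and energy error $\eta^{\min\{1,2s\}-\delta}$, for any $\delta>0$. The exponent is optimal: on an explicit three-manifold no network does better, whatever its size, weights or activation functions. On flat tori of dimension at least three, too, almost all digits can be kept if and only if $s\ge\frac12$. Although the target is linear in $f$, networks that are linear in $f$ reach only the exponent $s$. Ours gain the rest by storing a gradient as the local frequency of an oscillation and raising that frequency by repeated squaring.

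## 1. Introduction

### 1.1. The question

Let $M$ be a smooth closed connected Riemannian manifold, $L=-\Delta$ and $P_t=e^{-tL}$. For a positive coefficient $a$ and mean-zero data $f$, let $G(a,f)$ be the mean-zero solution of $-\operatorname{div}(a\nabla u)=f$.

Hanrahan [Han] showed that $G$ can be approximated in the energy norm by networks built from heat layers $P_t$, pointwise products and affine maps. Such networks need no coordinates, and diffusion layers of this kind are used in learning on surfaces [SACO]. The construction obtains $\nabla a\cdot\nabla u$ by dividing $P_t(au)-P_ta\,P_tu$ by $2t$. For twice differentiable coefficients the truncation error is of order $\sqrt t$, while a rounding error $\eta$ is magnified to $\eta/t$. Balancing the two leaves an accuracy of about $\eta^{1/3}$.

This loss is singled out in [Han, §§1.6, 5.3, 7] as the one intrinsic limitation of that scheme. Whether it belongs to the primitives themselves is left open. The Darcy problem is not to blame. If channels may be vector fields, one can iterate directly on $\nabla u$, as in [MS]. That iteration is a contraction on $L^2$, so perturbations of size $\eta$ move its limit by $O(\eta)$.

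We therefore ask: *what is the best accuracy that any network of heat layers and pointwise operations can guarantee at precision $\eta$?*

### 1.2. The mechanism: a gradient is a frequency

Write $a=1+b$ and $L_bu=-\operatorname{div}(b\nabla u)$. The Leibniz rule gives
$$2L_bu=L(bu)+b\,Lu-u\,Lb.\tag{1.1}$$
Suppose that $b$ oscillates at a frequency $\nu\gg1$ and $u$ varies slowly. The first and last terms are then of order $\nu^2$, but the sum is of order $\nu$. Indeed, a channel that stores $u$ to precision $\eta$ says nothing about $\nabla u$ on balls of radius below $\eta$.

A channel that stores $e^{i\nu u}$ does. For $Z=e^{i\theta}$ with $\theta$ real,
$$2L_b\theta=\operatorname{Im}\bigl[\bar Z\,L(bZ)+b\,\bar Z\,LZ\bigr],\tag{1.2}$$
and for $\theta=\nu u$ the left side is of the same order as the terms on the right.

We produce $Z$ from $e^{iu}$ by repeated squaring, with occasional smoothing and renormalisation. The phase of the result is badly wrong, since each squaring doubles the phase error. Its gradient, divided by $\nu$, is nevertheless correct to almost full precision, and only the gradient enters (1.2).

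### 1.3. The obstruction: a flux must return to the coarse scale

For $b\in C^s$, the components of $b$ and $\nabla u$ at frequency $\nu$ have size $\nu^{-s}$. Their product contains a slowly varying flux of size $\nu^{-2s}$. Computing its divergence at the fine scale costs an error $\eta\nu^{1-2s}$, and discarding it costs $\nu^{-2s}$.

For $s\ge\frac12$ the first cost is harmless. For $s<\frac12$ the two costs meet at $\nu=1/\eta$, with value $\eta^{2s}$. We prove that no network avoids this. Rounding errors can confine every channel to an algebra of functions in which the divergence of the flux cannot be expressed.

### 1.4. Results

Fix $0<q<1$ and $B>0$, and for $0<s<1$ put
$$\mathcal A^s=\{a=1+b:\ \|b\|_\infty\le q,\ \|b\|_{C^s}\le B\}.$$
For a network $\mathcal N$, let $\operatorname{err}_\eta(\mathcal N)$ be the worst energy-norm error over $a\in\mathcal A^s$, over mean-zero $f$ with $\|f\|_\infty\le1$, and over all rounding errors of relative size $\eta$ (Definition 2.1). In the theorems $\eta$ is sufficiently small, and the constants depend on neither $\eta$ nor the network.

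**Theorem A (stable emulation).** *On every $M$, for every $\delta>0$ and every $\eta$, there is a network $\mathcal N$ with at most $C\log^3(1/\eta)$ gates such that*
$$\operatorname{err}_\eta(\mathcal N)\le C\eta^{\min\{1,2s\}-\delta}.$$
*There is also such a network of degree one in $f$ with $\operatorname{err}_\eta(\mathcal N)\le C\eta^{s-\delta}$. Both error bounds hold in $C^1(M)$.*

Let $M_*$ be $\mathbb T^3=(\mathbb R/2\pi\mathbb Z)^3$ with the metric $dx_1^2+dx_2^2+(2+\cos x_2)^2dx_3^2$. It is the product of a circle and a torus of revolution.

**Theorem B (no network does better).** *Let $\mathcal N$ be any network, of any size and with arbitrary activation functions.*

1. *On $M_*$, $\operatorname{err}_\eta(\mathcal N)\ge c\,\eta^{\min\{1,2s\}}$.*
2. *On the flat torus $\mathbb T^d$ with $d\ge3$, and for $s<\frac12$, $\operatorname{err}_\eta(\mathcal N)\ge c\,\eta^{1/2+s}$.*

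*Both bounds also hold for the $L^2$ error. They are witnessed by smooth inputs that do not depend on $\mathcal N$.*

**Theorem C (nonlinearity is necessary).** *On $\mathbb T^d$, $d\ge1$, every network of degree at most $D\ge1$ in $f$ satisfies $\operatorname{err}_\eta(\mathcal N)\ge c\,(\eta/D)^s$.*

Thus $\min\{1,2s\}$ is exactly the fraction of the working digits that can be guaranteed on all closed manifolds. For networks linear in $f$ the fraction is exactly $s$.

The coefficient classes of [Han] on the torus consist of Lipschitz functions, so for them the fraction rises from $\frac13$ to $1$. Theorem C also shows that any exponent above $s$ needs at least $c\log(1/\eta)$ products. The size in Theorem A is therefore optimal up to the power of the logarithm.

### 1.5. What is new

The new ingredients are the stable transport of a gradient across scales by scalar channels (Lemma 3.1) and the lower bounds of Section 4, which apply to all networks.

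The following ingredients are borrowed.

- The primitives and the use of preconditioned Richardson iteration [CG] come from [Han].
- The splitting of $L_bu$ by frequencies is Bony's [Bon], in the semigroup form of, for example, [BB].
- Smoothing between iterations to recover regularity goes back to Nash [Nas].
- Noise suppression by frequency modulation is due to Armstrong [Arm]. Storing a signal modulo a period appears in [BKR].
- The second-order expansions in Section 4 are instances of small-amplitude homogenisation [Tar].

Rounding errors have been analysed for Fourier neural operators [Tu] and for multigrid [MBT], and multilevel representations are a known remedy for ill-conditioning [BK]. Those methods have a grid, and hence directions, at their disposal. Impossibility results over all algorithms under worst-case rounding are known for polynomial evaluation [DDHK]. We know of no earlier result of that kind for operator networks built from a Laplacian.

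### 1.6. What the results do not say

The errors are worst-case, not random. The lower bounds use that $a$ and $f$ are the only inputs, as in [Han], and coordinate channels would invalidate their proofs. Theorem A allows much rougher coefficients than [Han], but it needs a smooth manifold and bounded data, and its constants depend on $M$ and $\delta$. It is an asymptotic statement and makes no claim about performance in double precision.

### 1.7. Organisation

Section 2 defines the model and the linear building blocks. Section 3 proves Theorem A. Section 4 proves Theorems B and C and is independent of Section 3.

## 2. Heat layers in finite precision

### 2.1. Setting and notation

Integrals refer to the normalised volume, and $d=\dim M$. Put $\Gamma(u,v)=\nabla u\cdot\nabla v$, $\langle u,v\rangle_1=\int\Gamma(u,v)$ and $\|u\|_1=\|\nabla u\|_{L^2}$. Let $R$ be the inverse of $L$ on mean-zero functions, extended by zero on constants.

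The operator $K_b=RL_b$ is self-adjoint for $\langle\cdot,\cdot\rangle_1$, with norm at most $\|b\|_\infty$. Hence
$$G(1+b,f)=\sum_{j\ge0}(-K_b)^jRf.\tag{2.1}$$

**Definition 2.1 (networks with rounding).** A *network* computes a finite sequence of bounded real functions on $M$, called *channels*, starting from $a$ and $f$. Each new channel comes from earlier ones through one of three gates.

| gate | exact value | permitted error in $L^\infty$ |
|---|---|---|
| heat | $P_tv$ | $\eta\Vert v\Vert_\infty$ |
| product | $vw$ | $\eta\Vert v\Vert_\infty\Vert w\Vert_\infty$ |
| affine | $\alpha_1v+\alpha_2w+\alpha_3$ | $\eta(\vert\alpha_1\vert\Vert v\Vert_\infty+\vert\alpha_2\vert\Vert w\Vert_\infty+\vert\alpha_3\vert)$ |

A *run* is any choice of permitted errors. A *register* is a finite list of fixed times $\sigma_i\ge0$ and channels $v_i$. It represents the function $\sum_iP_{\sigma_i}v_i$. The network returns a register, each of whose channels is rounded once more, by at most $\eta\|v_i\|_\infty$. We set
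$$\operatorname{err}_\eta(\mathcal N)=\sup_{a,\,f,\,\text{runs}}\Bigl\|G(a,f)-\sum_iP_{\sigma_i}v_i\Bigr\|_1 .$$
The *degree in $f$* is $0$ for $a$ and $1$ for $f$. Heat gates preserve it, affine gates take the maximum, and products add. A network *with activation functions* may also apply arbitrary locally bounded Borel maps $\mathbb R^n\to\mathbb R$ pointwise, without error.

A register plays the part of a finite element basis. Some such convention is needed, because a single channel with an arbitrary $L^\infty$ error need not lie in $H^1$. An ordinary output channel is the case of one entry with $\sigma_1=0$; see Remark 3.3.

We use two standard facts. Here $C^r$ is the usual Hölder scale, with $L^\infty$ for $r=0$, and $\bar t=\min\{t,1\}$.

**(F1)** *Heat smoothing* (see [Tay, Ch. 15]). For $0\le r\le r'$,
$$\|P_tv\|_{C^{r'}}\le C\bar t^{-(r'-r)/2}\|v\|_{C^r},\qquad \|P_tv\|_{C^1}\le C\bar t^{-(d+1)/2}\|v\|_{L^1}.$$
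Integrating $LP_\sigma v$ gives $\|v-P_tv\|_{C^l}\le Ct^{r/2}\|v\|_{C^{l+r}}$ for $l=0,1$ and $0<r<2$. Integrating $P_\sigma f$ gives $\|Rf\|_{C^{1+s}}\le C\|f\|_\infty$.

**(F2)** *Schauder estimate for strongly elliptic systems* [GM, Ch. 5]. Let $0<\alpha<1$, and let $\tilde a\in C^\alpha$ be complex with $\operatorname{Re}\tilde a\ge c>0$. The mean-zero solution of $L_{\tilde a}w=\operatorname{div}X$ satisfies $\|w\|_{C^{1+\alpha}}\le C\|X\|_{C^\alpha}$, with $C$ depending only on $M$, $\alpha$, $c$ and a bound for $\|\tilde a\|_{C^\alpha}$.

**Lemma 2.2.** *For $0<\alpha\le s$ there are $C$ and $q'<1$ such that $K_b^n$ has norm at most $Cq'^{\,n}$ on $C^{1+\alpha}$, for all $n$ and all $1+b\in\mathcal A^s$.*

*Proof.* Fix $q<q'<1$ and let $|z|\le1/q'$. The equation $(I+zK_b)w=v$ says that $L_{1+zb}w=Lv$ and $\int w=\int v$. Since $\operatorname{Re}(1+zb)\ge1-q/q'$, Lax–Milgram and (F2) bound $(I+zK_b)^{-1}$ on $C^{1+\alpha}$, uniformly in $z$ and $b$. Apply Cauchy's estimate to its Taylor coefficients at $z=0$. ∎

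The *weight* of a register with positive times is
$$W=\sum_i\bar\sigma_i^{-1/2}\|v_i\|_\infty .$$
By (F1), rounding its channels changes the represented function by $O(\eta W)$ in $C^1$. Adding $\tau$ to all its times applies $P_\tau$ exactly, uses no gate, and does not increase $W$.

### 2.2. Scales and filters

Until the end of Section 3 we rescale the metric so that the spectral gap of $L$ is at least $1$. Fix a small $\delta>0$, let $\lambda$ be the least power of two with $\lambda\ge\eta^{-\delta}$, and put
$$\nu_j=\lambda^j,\qquad t_j=\nu_j^{-2},\qquad E=(2d+7)/s,\qquad m=\lceil E/\delta\rceil .$$
Only frequencies $\nu_j\le\eta^{-2/s}$ will occur. Their number is bounded independently of $\eta$, and
$$\lambda^{-m}\le\eta^E,\qquad \eta^E\nu_j^{d+3}\le\eta.\tag{2.2}$$

We use the following notation.

- $X\lesssim Y$, or $X=O(Y)$, allows a constant independent of $\eta$, the inputs and the run.
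- $X\preceq Y$, or $X=O^*(Y)$, means $X\lesssim\lambda^cY$ with an *absolute* constant $c$. In particular $c$ does not depend on $\delta$, $m$, or the order of any derivative. Powers of $\log(1/\eta)$ are $O^*(1)$.
- $v\in\mathcal S(A,\nu)$ means $\|v\|_{C^r}\lesssim A\nu^r$ for each integer $r\ge0$. The class $\mathcal S^*(A,\nu)$ is defined with $\preceq$ instead.
- A function is *held within* $e$ if some channel differs from it by at most $e$ in $L^\infty$.

Put $\alpha=s\delta/2$. Interpolation between $L^\infty$ and $C^s$, followed by (F2) in $C^\alpha$, gives
$$\|X\|_\infty\preceq A,\quad\|X\|_{C^s}\preceq A\eta^{-2}\quad\Longrightarrow\quad\|R\operatorname{div}X\|_{C^1}\preceq A.\tag{2.3}$$
This applies in particular to vector fields $X\in\mathcal S^*(A,\nu_j)$.

Define $S_j=I-(I-P_{t_j})^m$, $Q_0=S_0$ and $Q_j=S_j-S_{j-1}$.

**Lemma 2.3 (filters and the Laplacian).**

1. *$S_jv\in\mathcal S(\|v\|_\infty,\nu_j)$, and $O(1)$ gates compute $S_jv$ from a channel $v$ within $O(\eta\|v\|_\infty)$.*
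2. *If $v\in\mathcal S(A,\nu_l)$ and $l<j$, then $v-S_jv\in\mathcal S(\eta^EA,\nu_l)$.*
3. *If $\|v\|_{C^r}\lesssim1$ with $0<r<2$, then $Q_jv\in\mathcal S^*(\nu_j^{-r},\nu_j)$. For $j\ge1$, moreover, $Q_jv=(t_{j-1}L)^mh$ with $\|h\|_\infty\lesssim1$.*
4. *If $v\in\mathcal S(A,\nu_j)$ is held within $O(\zeta A)$, where $\zeta\ge\eta$, then $O(1)$ gates compute $Lv$ within $O(\zeta A\nu_{j+1}^2)$.*

*Proof.* The filter $S_j$ is a fixed linear combination of $P_{t_j},\dots,P_{mt_j}$, which gives (1).

The averages $V_t=t^{-1}\int_0^tP_\sigma\,d\sigma$ are uniformly bounded on each $C^r$, and $(I-P_t)^m=(tL)^mV_t^m$. This gives (2) and the second claim of (3). For the first claim, when $j\ge1$ the filter $Q_j$ is a fixed combination of the operators $P_{lt_j}(I-P_{l(t_{j-1}-t_j)})$, $1\le l\le m$, and (F1) applies. The case $j=0$ follows from (1).

For (4), differentiate $\sigma\mapsto P_\sigma v$ at $0$ by the one-sided difference formula of order $m$ with step $t_{j+1}$. Its coefficients are $O(\nu_{j+1}^2)$. Its truncation error is $O(t_{j+1}^m\|L^{m+1}v\|_\infty)=O(\eta^EA\nu_j^2)$. ∎

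### 2.3. The approximate inverse

Sinc quadrature ([BH]; explicitly in [Han, §2.5 and Appendix A]) provides $h\in(0,1]$ and $O(\log^2(1/\eta))$ times $\tau_i=e^{ih}\lesssim\log(1/\eta)$, indexed by consecutive integers, such that
$$\sup_{\mu\ge1}\Bigl|\sum_ih\tau_ie^{-\tau_i\mu}-\frac1\mu\Bigr|\le\eta^E .$$
For $0<T\le\infty$ put $R_T=\sum_{\tau_i\le T}h\tau_iP_{\tau_i}$. The spectral theorem and the embedding $H^{d+2}\subset C^1$ give
$$\|(R_\infty-R)g\|_{C^1}\lesssim\eta^E\|g\|_{C^{d+2}}\qquad\text{if }\textstyle\int g=0.\tag{2.4}$$

A geometric sum gives $\sum_{\tau_i\le T}h\tau_i\bar\tau_i^{-1/2}\preceq\bar T^{1/2}$. So if $g$ is held within $e$, multiplying its channel by the numbers $h\tau_i$ yields a register for $R_Tg$ with
$$\text{weight}\preceq\bar T^{1/2}(\|g\|_\infty+e),\qquad C^1\text{-error}\preceq\bar T^{1/2}(\eta\|g\|_\infty+e).\tag{2.5}$$

## 3. Phase modulation: the main theorem

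### 3.1. Carrying a gradient to a finer scale

Complex functions are held as pairs of real channels. Identity (1.2) follows from $\bar ZLZ=iL\theta+\Gamma(\theta,\theta)$ and
$$\bar ZL(bZ)=Lb+b\,\bar ZLZ-2i\,\Gamma(b,\theta),$$
since $L_b\theta=bL\theta-\Gamma(b,\theta)$.

**Lemma 3.1.** *Let $j>k$. Let $w\in\mathcal S^*(\nu_k^{-1},\nu_{k+1})$ be held within $O^*(\eta\nu_k^{-1})$, and let $\tilde b\in\mathcal S^*(1,\nu_{j+1})$ be held within $O^*(\eta)$, both real. Then $O(\log(1/\eta))$ gates compute $L_{\tilde b}w$ within $O^*(\eta\nu_j)$.*

For comparison, (1.1) gives only $O^*(\eta\nu_j^2/\nu_k)$.

*Proof.* Choose $\gamma=\lambda^{-c}$, with $c$ absolute, so that $\theta_{k+1}:=\gamma\nu_{k+1}w$ lies in $\mathcal S(\lambda^{-1},\nu_{k+1})$ and is held within $O(\eta)$.

We claim that for $k+1\le l\le j$ the network can hold $e^{i\theta_l}$ within $O(\lambda\eta)$, where $\theta_l$ is a real function, depending on the run, with
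$$\nabla\theta_l\in\mathcal S(\nu_l,\nu_l),\qquad\nabla(\theta_l-\gamma\nu_lw)\in\mathcal S(\lambda^2\eta\,\nu_l,\nu_l).\tag{3.1}$$
For $l=k+1$, evaluate the Taylor polynomial of degree $m$ of the exponential. Suppose the claim holds for $l$, and let $z=e^{i\theta_l}+\xi$ be the stored channel, so $\|\xi\|_\infty\lesssim\lambda\eta$.

*Smooth.* By the chain rule, $e^{i\theta_l}\in\mathcal S(1,\nu_l)$. Lemma 2.3(1),(2) gives $S_{l+1}z=e^{i\theta_l}+\xi'$ with $\xi'\in\mathcal S(\lambda\eta,\nu_{l+1})$. Taking the principal logarithm of $1+\xi'e^{-i\theta_l}$, we obtain
$$S_{l+1}z=e^{\varrho+i(\theta_l+\psi)},\qquad \varrho,\psi\in\mathcal S(\lambda\eta,\nu_{l+1})\text{ real}.$$
This function is held within $O(\eta)$. The old error has thus become a smooth change of amplitude and phase.

*Normalise.* Apply $y\mapsto y(3-|y|^2)/2$. This preserves the phase and changes the modulus $e^\varrho$ to $1+O(\varrho^2)$. Since $\lambda^2\eta^2\le\eta$, we now hold $e^{i(\theta_l+\psi)}$ within $O(\eta)$.

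*Square.* Square $\log_2\lambda$ times. Each squaring turns an error $e$ into at most $2e+e^2+O(\eta)$. As $\lambda\eta\to0$, the final error is $O(\lambda\eta)$. The new phase is $\theta_{l+1}=\lambda(\theta_l+\psi)$, and
$$\nabla(\theta_{l+1}-\gamma\nu_{l+1}w)=\lambda\nabla(\theta_l-\gamma\nu_lw)+\lambda\nabla\psi .$$
Both terms lie in $\mathcal S(\lambda^2\eta\,\nu_{l+1},\nu_{l+1})$. Likewise $\nabla\theta_{l+1}\in\mathcal S(\nu_{l+1},\nu_{l+1})$. This proves the claim. The powers of $\lambda$ in (3.1) do not grow with $l$, and there are only $O(1)$ levels.

Now put $Z=e^{i\theta_j}$. The functions $Z$ and $\tilde bZ$ lie in $\mathcal S^*(1,\nu_{j+1})$ and are held within $O^*(\eta)$. By (1.2) and Lemma 2.3(4), we compute $L_{\tilde b}\theta_j$ within $O^*(\eta\nu_j^2)$. By (3.1),
$$\|L_{\tilde b}(\theta_j-\gamma\nu_jw)\|_\infty\preceq\eta\nu_j^2 .$$
Divide by $\gamma\nu_j$. ∎

### 3.2. One preconditioned step

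In the rest of this section $\beta$ is either $\min\{1,2s\}$ or $s$.

**Proposition 3.2.** *Fix $U\ge1$, and let $\eta^\beta\le\varepsilon\le1$. Consider a register with $O(\log^2(1/\eta))$ entries and weight $W\le\varepsilon/\eta$, representing $u$ with $\|u\|_{C^{1+s}}\le U$. From it and from $a\in\mathcal A^s$, a block of $O(\log^2(1/\eta))$ gates computes a register of weight $W'$, representing a function $u'$, with*
$$\|u'+K_bu\|_{C^1}\preceq\varepsilon,\qquad \eta W'\preceq\eta^\beta .$$
*The output has $O(\log^2(1/\eta))$ entries, independently of the number of input entries. If $\beta=s$, the block is linear in the channels of the input register.*

The implied constants may depend on $U$. The bound on $W'$ does not involve $\varepsilon$, and this is what allows the block to be iterated.

*Proof.* We approximate $K_bu$; the sign is absorbed in the last affine gates.

**Step 1: truncation.** Let $J$ be least with $\nu_J^{-s}\le\varepsilon$. Then $\nu_J\le\lambda\varepsilon^{-1/s}$, and $\varepsilon\preceq\nu_j^{-s}$ for $j\le J$. For $0\le j,k\le J$ put
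$$b_j=Q_jb\in\mathcal S^*(\nu_j^{-s},\nu_j),\qquad u_k=Q_ku\in\mathcal S^*(\nu_k^{-1-s},\nu_k),\qquad g_{jk}=L_{b_j}u_k .$$
By (F1), the field $b\nabla u-(S_Jb)\nabla S_Ju$ is $O(\varepsilon)$ in $L^\infty$ and $O(1)$ in $C^s$. So (2.3) gives
$$\Bigl\|K_bu-\sum_{j,k\le J}Rg_{jk}\Bigr\|_{C^1}\preceq\varepsilon .$$
There are $O(1)$ pairs $(j,k)$. It suffices to treat each of them.

**Step 2: reading the register.** We have $u_k=\sum_iQ_kP_{\sigma_i}v_i$. If $k\ge2$, omit the terms with $\sigma_i>t_{k-2}$. By Lemma 2.3(2) their sum is $O(\eta^EW)$.

The remaining terms satisfy $\sum\|v_i\|_\infty\preceq W/\nu_k$. Evaluating and adding them gives a channel $\hat u_k$ with
$$\|\hat u_k-u_k\|_\infty\preceq\eta W/\nu_k\le\varepsilon/\nu_k .$$
Similarly, we obtain from $a$ a channel $\hat b_j$ with $\|\hat b_j-b_j\|_\infty\lesssim\eta$.

Define the exact functions $\tilde u_k=S_{k+1}\hat u_k$ and $\tilde b_j=S_{j+1}\hat b_j$. By Lemma 2.3,
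$$\tilde u_k-u_k\in\mathcal S^*(\varepsilon\nu_k^{-1},\nu_{k+1}),\qquad\tilde b_j-b_j\in\mathcal S^*(\varepsilon,\nu_{j+1}).$$
Since $\varepsilon\preceq\nu_J^{-s}$, it follows that:

- $\tilde u_k\in\mathcal S^*(\nu_k^{-1-s},\nu_{k+1})$, and it is held within $O^*(\eta\nu_k^{-1-s})$;
- $\tilde b_j\in\mathcal S^*(\nu_j^{-s},\nu_{j+1})$, and it is held within $O^*(\eta\nu_j^{-s})$.

Put $n=\max\{j,k\}$ and $\tilde g_{jk}=L_{\tilde b_j}\tilde u_k$. The field $\tilde b_j\nabla\tilde u_k-b_j\nabla u_k$ lies in $\mathcal S^*(\varepsilon,\nu_{n+1})$. Hence, using (2.3),
$$\|\tilde g_{jk}-g_{jk}\|_\infty\preceq\varepsilon\nu_n,\qquad\|R(\tilde g_{jk}-g_{jk})\|_{C^1}\preceq\varepsilon.\tag{3.2}$$
Formula (1.1) and Lemma 2.3(4) compute $\tilde g_{jk}$ within
$$O^*\bigl(\eta\,\nu_n^2\,\nu_j^{-s}\nu_k^{-1-s}\bigr).\tag{3.3}$$

**Step 3: pairs with $|j-k|\le1$.** If $\nu_n>1/\eta$, discard the pair. By (2.3), this costs $O^*(\nu_n^{-2s})=O^*(\eta^\beta)$.

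If $\nu_n\le1/\eta$, then $\nu_n^{1-2s}\le\eta^{\beta-1}$. So $\|\tilde g_{jk}\|_\infty\preceq\eta^{\beta-1}$, and the error (3.3) is $O^*(\eta^\beta)$. Output the register for $R_\infty\tilde g_{jk}$. By (2.5) its weight is $O^*(\eta^{\beta-1})$. Since $\tilde g_{jk}$ has mean zero, (2.2), (2.4), (2.5) and (3.2) show that it represents $Rg_{jk}$ up to $O^*(\varepsilon)$ in $C^1$.

**Step 4: pairs with $|j-k|\ge2$.** We first compute $\tilde g_{jk}$ within $O^*(\varepsilon\nu_n)$. There are three cases.

- If $k>j$, the bound (3.3) suffices.
- If $j>k$ and $\beta=s$, then $\nu_j\le\lambda/\eta$. So (3.3) is $O^*(\eta\nu_j^{2-s})=O^*(\eta^s\nu_j)$, which suffices.
- If $j>k$ and $\beta=\min\{1,2s\}$, apply Lemma 3.1. This is the only place where the block is nonlinear in $u$.

By (3.2), $g=g_{jk}$ is then held within $O^*(\varepsilon\nu_n)$, and $\|g\|_\infty\preceq\nu_n$. Output the register for $R_Tg$ with $T=2t_{n-2}$. By (2.5) its weight is $O^*(1)$ and its error is $O^*(\varepsilon)$.

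It remains to compare $R_Tg$ with $Rg$. Let $\|\varphi\|_\infty\le1$ and $\varphi'=P_{t_{n-2}}\varphi\in\mathcal S(1,\nu_{n-2})$. Then
$$\int(P_{t_{n-2}}g)\,\varphi=\int b_j\,\Gamma(u_k,\varphi')=\int u_k\,L_{b_j}\varphi' .$$
Use the middle expression if $j=n$ and the last if $k=n$. In either case the first factor equals $(t_{n-1}L)^mh$ with $\|h\|_\infty\lesssim1$, and the second lies in $\mathcal S^*(\nu_{n-2}^2,\nu_{n-2})$. Moving $L^m$ onto the second factor gives
$$\|P_{t_{n-2}}g\|_{L^1}\preceq\lambda^{-2m}\nu_n^2 .$$
By (F1) and (2.2), $\|P_\tau g\|_{C^1}\preceq\eta^E\nu_n^{d+3}\le\eta$ for all $\tau\ge T$. Hence $\|(R_\infty-R_T)g\|_{C^1}\preceq\eta$. With (2.4), this gives $\|(R-R_T)g\|_{C^1}\preceq\eta$.

Concatenating the registers of all pairs completes the block. ∎

### 3.3. Propagating the step error: proof of Theorem A

Let $\Phi(u)=Rf-K_bu$, with fixed point $u^*=G(a,f)$. By Lemma 2.2, $\|u^*\|_{C^{1+s}}\le G_0$ uniformly in the inputs.

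*The data.* The entries $(\tau_i+\eta^2,\,h\tau_if)$ form a register of weight $O^*(1)$. It represents $Rf$ up to $O^*(\eta)$ in $C^1$. This follows from (2.4) applied to $P_{\eta^2}f$, together with
$$\|R(f-P_{\eta^2}f)\|_{C^1}\le\int_0^{\eta^2}\|P_\sigma f\|_{C^1}\,d\sigma\lesssim\eta .$$

Let $c$ be an absolute constant that serves in all the bounds $\preceq$ above, and put
$$\varepsilon=\lambda^{c+1}\eta^\beta,\qquad e_1=\lambda^{c+1}\varepsilon,\qquad e_2=\lambda^2e_1 .$$
Take $\delta$ so small that $e_2\to0$ as $\eta\to0$. Append the data register to the output of Proposition 3.2. For each fixed $U$ and small $\eta$, we obtain a step that approximates $\Phi(u)$ within $e_1$ in $C^1$. Its output again has weight at most $\varepsilon/\eta$.

*Restoring regularity.* Suppose $\|u'-v\|_{C^1}\le e$ with $\eta\le e\le1$, and let $\tau=e^{2/s}$. By (F1) there is $C_0\ge1$, depending only on $M$ and $s$, such that
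$$\|P_\tau u'\|_{C^{1+s}}\le C_0(\|v\|_{C^{1+s}}+1),\qquad\|P_\tau u'-v\|_{C^1}\le C_0e\,(\|v\|_{C^{1+s}}+1).\tag{3.4}$$
If $\|v\|_{C^{1+s}}\lesssim1$, interpolation gives
$$\|P_\tau u'-v\|_{C^{1+\alpha}}\lesssim\lambda e.\tag{3.5}$$
We call this operation *smoothing at level $e$*. It only shifts the times of a register.

*One cycle.* By Lemma 2.2, choose $n_0$ so that $K_b^{n_0}$ has norm at most $1/(2C_0)$ on both $C^{1+s}$ and $C^{1+\alpha}$. Put $U_0=2C_0(G_0+1)+G_0$. A *cycle* consists of $n_0$ steps, each followed by smoothing at level $e_1$, and then one smoothing at level $e_2$.

Start a cycle from $u$ with $\|u\|_{C^{1+s}}\le U_0$. By (3.4), the intermediate functions are bounded in $C^{1+s}$ by a constant $U$. This constant is determined by $U_0$, $C_0$, $n_0$ and the bounds for $Rf$ and $K_b$. It does not involve the constants of Proposition 3.2, so we may apply that proposition with this $U$.

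By (3.5) and the boundedness of $K_b$ on $C^{1+\alpha}$, the result of the $n_0$ steps differs from $\Phi^{n_0}(u)$ by $O(\lambda e_1)$ in $C^{1+\alpha}$. For small $\eta$ the difference is at most $e_2$ in $C^1$.

Let $u^+$ be the result of the last smoothing. Since $\Phi^{n_0}(u)-u^*=(-K_b)^{n_0}(u-u^*)$, the estimates (3.4) and (3.5) give
$$\|u^+\|_{C^{1+s}}\le C_0(G_0+1)+\tfrac12(U_0+G_0)=U_0,$$
$$\|u^+-u^*\|_{C^{1+\alpha}}\le\tfrac12\|u-u^*\|_{C^{1+\alpha}}+O(\lambda e_2).$$

*Conclusion.* Start from the empty register and run $\lceil\log_2(1/\eta)\rceil$ cycles. The error, including the final rounding, is $O^*(\eta^\beta)=O(\eta^{\beta-c'\delta})$ in $C^1$, with $c'$ absolute. The network has $O(\log^3(1/\eta))$ gates, and it has degree one in $f$ when $\beta=s$. Since $\delta$ can be taken arbitrarily small, Theorem A follows. ∎

**Remark 3.3.** Evaluating the final register by gates adds an $L^\infty$ error $O^*(\eta W)=O^*(\eta^\beta)$. So a single ordinary output channel achieves the exponent $\min\{1,2s\}$ in $L^\infty$. By Theorem B(1) this is again optimal, and the threshold does not come from the use of registers.

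## 4. Lower bounds: what rounding can hide

In this section the constants depend only on $M$, $s$, $q$ and $B$.

### 4.1. Two lemmas

**Lemma 4.1 (confinement).** *Let $\mathcal V$ be a set of bounded functions that contains $a$ and $f$ and is closed under pointwise maps. Let $\Psi$ be a non-constant eigenfunction of $L$. Suppose that for all $v\in\mathcal V$ and $t>0$:*

1. *some $v'\in\mathcal V$ satisfies $\|P_tv-v'\|_\infty\le\eta\|v\|_\infty$;*
2. *$|\int v\Psi|\,\|\Psi\|_\infty\le\eta\|v\|_\infty\int\Psi^2$.*

*Then every network with activation functions has a run whose output is orthogonal to $\Psi$. The error of that run, both in $L^2$ and in the energy norm, is at least $c_\Psi|\langle G(a,f),\Psi\rangle_1|$.*

*Proof.* Let each heat gate return $v'$, and let all other gates be exact. Then every channel lies in $\mathcal V$. By (2), the final rounding can remove the $\Psi$-component of each output channel. The operators $P_{\sigma_i}$ preserve orthogonality to $\Psi$. ∎

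The second lemma is the classical first corrector for a laminate.

**Lemma 4.2.** *Let $\phi\colon M\to\mathbb R/2\pi\mathbb Z$ be smooth without critical points, let $v$ be smooth, and let $b=\rho\cos N\phi$ with $N\in\mathbb N$. Then*
$$\nabla K_bv=b\,\frac{\Gamma(\phi,v)}{\Gamma(\phi,\phi)}\,\nabla\phi+O_{L^2}(\rho/N),$$
*with a constant depending on $\phi$ and $v$.*

*Proof.* Put $p=\Gamma(\phi,v)/\Gamma(\phi,\phi)$ and $X=\nabla v-p\nabla\phi$. Then
$$b\nabla v=\nabla(\rho N^{-1}p\sin N\phi)+bX+O(\rho/N).$$
The field $\nabla K_bv$ is the orthogonal projection of $b\nabla v$ onto gradients. Since $X\perp\nabla\phi$, we have $\operatorname{div}(bX)=b\operatorname{div}X$. One integration by parts along $\nabla\phi$ shows that this is $O(\rho/N)$ in $H^{-1}$. So the projection of $bX$ is $O_{L^2}(\rho/N)$. ∎

In all three examples below, $f=\cos x_1$ and $\rho=c_1N^{-s}$. The constant $c_1$ is small enough that $a\in\mathcal A^s$.

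### 4.2. A curved manifold: proof of Theorem B(1)

Multiplying all output channels by $1\pm\eta$ is a permitted rounding. Taking $a=1$, this already forces an error of at least $c\eta$. It remains to prove the bound $c\eta^{2s}$.

Put $w=2+\cos x_2$, $\phi=x_1+x_2$ and $a=1+\rho\cos N\phi$. Let $\mathcal V$ consist of the bounded functions of $(x_1,x_2)$ that are $2\pi/N$-periodic in $x_2$.

*Confinement.* On functions of $(x_1,x_2)$,
$$\Delta=\partial_1^2+\partial_2^2+(w'/w)\,\partial_2 .$$
So $P_t$ is the flat heat semigroup in $x_1$ composed with the Markov semigroup $T_t$ generated by $\partial_2^2+(w'/w)\partial_2$. Let $H_t$ be the flat heat semigroup in $x_2$. It preserves $\mathcal V$.

For $v\in\mathcal V$, each $x_2$-derivative of $H_\sigma v$ has mean zero over a period. Hence $\|\partial_2H_\sigma v\|_\infty\lesssim N^{-2}\|\partial_2^3H_\sigma v\|_\infty$, and
$$\|\partial_2H_\sigma v\|_\infty\lesssim\min\{\sigma^{-1/2},N^{-2}\sigma^{-3/2}\}\,\|v\|_\infty .$$
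Duhamel's formula now gives, for all $t>0$,
$$\|T_tv-H_tv\|_\infty\le\int_0^\infty\|(w'/w)\,\partial_2H_\sigma v\|_\infty\,d\sigma\lesssim N^{-1}\|v\|_\infty.\tag{4.1}$$

The function $w'/w$ is non-zero and has mean zero for $w\,dx_2$. Therefore some non-constant eigenfunction $\psi$ of the generator of $T_t$ satisfies
$$\int\psi'w\,dx_2=-\int\psi\,(w'/w)\,w\,dx_2\ne0 .$$
Put $\Psi=\psi(x_2)\sin x_1$. Since $\int\psi w\,dx_2=0$, periodicity gives $|\int v\Psi|\lesssim N^{-1}\|v\|_\infty$ for $v\in\mathcal V$. Thus Lemma 4.1 applies with $N=\lceil C/\eta\rceil$.

*The true solution.* We have $Rf=f$ and $\langle f,\Psi\rangle_1=0$. For $N\ge3$, comparing frequencies in $x_1$ gives $\langle K_bf,\Psi\rangle_1=\int b\,\Gamma(f,\Psi)=0$. Furthermore,
$$\Gamma(\phi,\phi)=2,\qquad\Gamma(\phi,f)=-\sin x_1,\qquad\Gamma(\phi,\Psi)=\psi\cos x_1+\psi'\sin x_1 .$$
By (2.1) and Lemma 4.2,
$$\langle G(a,f),\Psi\rangle_1=\langle K_bf,K_b\Psi\rangle_1+O(\rho^3)=-\frac{\rho^2}{8}\int_{M_*}\psi'+O\Bigl(\frac{\rho^2}N+\rho^3\Bigr).$$
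The error is therefore at least $c\rho^2\asymp\eta^{2s}$. ∎

**Remark 4.3 (componentwise rounding).** The exponent $\min\{1,2s\}$ is unchanged if errors are bounded pointwise: by $\eta P_t|v|$ for heat gates, and likewise for the other gates and the output. Theorem A then holds a fortiori. For the lower bound, put $\ell=2\pi/N$ and let $0\le v\in\mathcal V$.

By the Feynman–Kac formula, the kernel of $T_t$ on $\mathbb R$ is the Gaussian kernel times $e^{O(|x-y|+t)}$. Summing over $y+\ell\mathbb Z$ gives $T_tv=(1+O(\ell))H_tv$ for $t\le\ell^2$. For $t>\ell^2$ the same follows by applying (4.1) to $H_{\ell^2}v$, which is comparable to its mean in $x_2$. By linearity, $|T_tv-H_tv|\lesssim\ell\,T_t|v|$ on all of $\mathcal V$.

Finally, comparing the Riemann sums of $\psi w$ and $|\psi|w$ over $x_2+\ell\mathbb Z$ gives $|\int v\Psi|\lesssim\ell\int|v\Psi|$. So a pointwise relative rounding still removes the $\Psi$-component.

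### 4.3. The flat torus: proof of Theorem B(2)

On a flat torus we bend the laminate instead of the space. All functions will depend only on $x_1,x_2,x_3$. Put $\gamma=1/N$ and
$$y=(x_1,\ x_2+\gamma\sin x_3,\ x_3),\qquad\phi=y_1+y_2,\qquad a=1+\rho\cos N\phi .$$
Let $\mathcal V$ consist of the bounded functions $F(y_1,y_2)$ that are $2\pi/N$-periodic in $y_2$. Let $\Psi=\sin x_1\sin x_3$. Integrating first in $x_2$ shows that $\Psi$ is orthogonal to $\mathcal V$.

*Confinement.* Let $H$ be the heat evolution of $F$ on $\mathbb T^2$ at time $t$. With $Z$ a standard Gaussian,
$$P_t[F(y_1,y_2)]=\mathbb E\,H(y_1,y_2+Y),\qquad Y=\gamma\bigl(\sin(x_3+\sqrt{2t}\,Z)-\sin x_3\bigr).$$
Here $|\mathbb EY|\le\gamma t$ and $\mathbb EY^2\le2\gamma^2t$. Also $\|\partial_2^2H\|_\infty\le\|F\|_\infty/t$, and periodicity gives $\|\partial_2H\|_\infty\le(2\pi/N)\|\partial_2^2H\|_\infty$. By Taylor's formula,
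$$\|P_t[F(y_1,y_2)]-H(y_1,y_2)\|_\infty\le(2\pi\gamma/N+\gamma^2)\|F\|_\infty\le8N^{-2}\|F\|_\infty .$$
Thus Lemma 4.1 applies with $N=\lceil(8/\eta)^{1/2}\rceil$.

*The true solution.* We work in the coordinates $y$, which preserve volume. Let $\Gamma_0$ be the flat form in $y$. Then
$$(\Gamma-\Gamma_0)(u,v)=\gamma\cos y_3\,(\partial_2u\,\partial_3v+\partial_3u\,\partial_2v)+\gamma^2\cos^2y_3\,\partial_2u\,\partial_2v .$$
Let $u=G(a,f)$. Define mean-zero $u^0$ and $\chi$ by requiring, for all $v$,
$$\int a\,\Gamma_0(u^0,v)=\int fv,\qquad\int a\,\Gamma_0(\chi,v)=\int\Gamma_0(\Psi,v)=2\int\Psi v .$$
The function $u^0$ does not depend on $y_3$, and the energy estimate gives $\|u-u^0\|_1\lesssim\gamma$. Consequently
$$\begin{aligned}\langle u,\Psi\rangle_1=2\int(u-u^0)\Psi&=\int a\,(\Gamma_0-\Gamma)(u,\chi)\\&=-\gamma\int a\cos y_3\,\partial_2u^0\,\partial_3\chi+O(\gamma^2).\end{aligned}$$

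Apply (2.1) and Lemma 4.2 in the flat metric of $y$. Up to errors $O_{L^2}(\rho/N+\rho^2)$,
$$\partial_2u^0=\tfrac12\rho\cos(N\phi)\sin y_1,\qquad\partial_3\chi=\sin y_1\cos y_3 .$$
Since $\|\partial_2u^0\|_{L^2}\lesssim\rho$, replacing $\partial_3\chi$ by its main term changes the integral by $O(\rho^2/N+\rho^3)$. After this replacement, the part $1$ of $a=1+b$ contributes nothing, by integration in $y_2$. The part $b$ contributes $\rho^2/16+O(\rho^2/N+\rho^3)$. Hence
$$\langle u,\Psi\rangle_1=-\frac{\gamma\rho^2}{16}\,(1+o(1))+O(\gamma^2).$$
For $s<\frac12$ we have $\gamma=o(\rho^2)$. The error is therefore at least $cN^{-1-2s}\asymp\eta^{1/2+s}$. ∎

In both examples the replacement $v'$ depends linearly on $v$. Averaging over $t$ therefore extends Theorem B to networks that also contain resolvent layers $(I+tL)^{-1}$, as allowed in [Han].

### 4.4. Bounded degree: proof of Theorem C

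All functions will depend only on $x=x_1$. Let $N=\lceil CD/\eta\rceil$ with $C$ large, and $a=1+\rho\cos Nx$.

For $l\le D$, let $\mathcal V_l$ consist of the functions $v(x)=F(x,Nx)$, where $F(x,y)$ is a real trigonometric polynomial that is even in $y$ and has degree at most $l$ in $x$. Then $a\in\mathcal V_0$ and $f\in\mathcal V_1$, and products add the indices.

*Confinement.* Bernstein's inequality gives $\|\partial_xF\|_\infty\le D\|F\|_\infty$. Every point $(x,y)$ lies within horizontal distance $\pi/N$ of the curve $y=Nx$. So $\|F\|_\infty\le2\|v\|_\infty$.

Write $F=F_0(x)+\partial_yF_1$, where $F_0$ is the mean in $y$ and $F_1$ has mean zero in $y$. Then $\|F_1\|_\infty\lesssim\|v\|_\infty$, and $F_1$ has degree at most $l$ in $x$. With $\sigma=\sqrt{2t}$, Gaussian integration by parts gives
$$\mathbb E\,\partial_yF_1(x+\sigma Z,Nx+N\sigma Z)=\frac{\mathbb E\,[Z\,F_1(x+\sigma Z,Nx+N\sigma Z)]}{N\sigma}+O\Bigl(\frac DN\|v\|_\infty\Bigr).$$
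Replacing the first argument $x+\sigma Z$ by $x$ on the right costs another $O(D\|v\|_\infty/N)$. Integrating by parts back, we find that $P_tv$ is within $\eta\|v\|_\infty$ of
$$P_tF_0(x)+\mathbb E\,\partial_yF_1(x,Nx+N\sigma Z)\in\mathcal V_l .$$
So there is a run in which all output channels $v_i$ lie in $\mathcal V_D$. In particular their Fourier coefficients satisfy $\hat v_i(1+N)=\hat v_i(1-N)$.

*A test functional.* Put
$$\Lambda(u)=(1+N)\,\hat u(1+N)+(1-N)\,\hat u(1-N),$$
so that $|\Lambda(u)|\le\sqrt2\,\|u\|_1$. Let $n=\lfloor N/2\rfloor$. The mean value theorem for $\xi\mapsto\xi e^{-\sigma_i\xi^2}$ on $[N-1,N+1]$ gives
$$\Bigl|\Lambda\Bigl(\sum_iP_{\sigma_i}v_i\Bigr)\Bigr|\lesssim\Sigma:=\sum_i\|v_i\|_\infty e^{-\sigma_in^2}.$$

The final rounding may add $\pm\eta\|v_i\|_\infty\cos nx$ to every $v_i$. This changes the output by $\pm\eta\Sigma\cos nx$. Hence $\eta n\Sigma\lesssim\operatorname{err}_\eta(\mathcal N)$. Since $\eta n\ge1$, we conclude that
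$$|\Lambda(G(a,f))|\lesssim\operatorname{err}_\eta(\mathcal N).$$

The exact solution satisfies $u'=-\sin x/a$. So $\Lambda(u)$ is the $N$-th Fourier coefficient of $1/a$, which is $-\rho/2+O(\rho^2)$. Thus $\operatorname{err}_\eta(\mathcal N)\gtrsim\rho\asymp(\eta/D)^s$. ∎

## 5. Conclusions and limitations

Taking derivatives from a semigroup need not cost a fixed fraction of the working digits. With scalar channels, a gradient can be carried to arbitrarily fine scales at almost no loss, provided the network is nonlinear in the data. What cannot be done stably in general is to return a flux to the coarse scale. That loss is absent for $s\ge\frac12$, and for $s<\frac12$ no increase in network size removes it.

Three questions remain open.

- On flat $\mathbb T^d$ with $d\ge3$ and $s<\frac12$, the optimal exponent lies between $2s$ and $\frac12+s$. For $d\le2$ we have only the upper estimate $1$ on the exponent.
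- We do not know whether the factor $\eta^{-\delta}$ in Theorem A can be replaced by a power of $\log(1/\eta)$.
- Piecewise constant coefficients with interfaces of finite area have regularity exactly $\frac12$ in the $L^2$ scale. They sit at the analogue of the threshold found here, but our sup-norm analysis does not cover them.

## References

[Arm] E. H. Armstrong, A method of reducing disturbances in radio signaling by a system of frequency modulation, *Proc. IRE* 24 (1936).

[BB] I. Bailleul, F. Bernicot, Heat semigroup and singular PDEs, *J. Funct. Anal.* 270 (2016).

[BH] D. Braess, W. Hackbusch, Approximation of $1/x$ by exponential sums in $[1,\infty)$, *IMA J. Numer. Anal.* 25 (2005).

[BK] M. Bachmayr, V. Kazeev, Stability of low-rank tensor representations and structured multilevel preconditioning for elliptic PDEs, *Found. Comput. Math.* 20 (2020).

[BKR] A. Bhandari, F. Krahmer, R. Raskar, On unlimited sampling and reconstruction, *IEEE Trans. Signal Process.* 69 (2021).

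[Bon] J.-M. Bony, Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires, *Ann. Sci. École Norm. Sup.* 14 (1981).

[CG] P. Concus, G. H. Golub, Use of fast direct methods for the efficient numerical solution of nonseparable elliptic equations, *SIAM J. Numer. Anal.* 10 (1973).

[DDHK] J. Demmel, I. Dumitriu, O. Holtz, P. Koev, Accurate and efficient expression evaluation and linear algebra, *Acta Numer.* 17 (2008).

[GM] M. Giaquinta, L. Martinazzi, *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*, 2nd ed., Edizioni della Normale, 2012.

[Han] D. Hanrahan, Emulating the Darcy solution operator by heat-semigroup functional calculus and pointwise products, arXiv:2610.20106.

[MBT] S. F. McCormick, J. Benzaken, R. Tamstorf, Algebraic error analysis for mixed-precision multigrid solvers, *SIAM J. Sci. Comput.* 43 (2021).

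[MS] H. Moulinec, P. Suquet, A numerical method for computing the overall response of nonlinear composites with complex microstructure, *Comput. Methods Appl. Mech. Engrg.* 157 (1998).

[Nas] J. Nash, The imbedding problem for Riemannian manifolds, *Ann. of Math.* 63 (1956).

[SACO] N. Sharp, S. Attaiki, K. Crane, M. Ovsjanikov, DiffusionNet: discretization agnostic learning on surfaces, *ACM Trans. Graph.* 41 (2022).

[Tar] L. Tartar, H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations, *Proc. Roy. Soc. Edinburgh Sect. A* 115 (1990).

[Tay] M. E. Taylor, *Partial Differential Equations III*, 2nd ed., Springer, 2011.

[Tu] R. Tu et al., Guaranteed approximation bounds for mixed-precision neural operators, ICLR 2024, arXiv:2307.15034.
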